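# Parity obstructions to data-driven input-to-state stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares methods for data-driven control look for one polynomial controller that works for all systems consistent with noisy data. We identify obstructions that neither more data nor a higher controller degree can remove. Suppose that a polynomially parametrized model class contains, however far from the true system, an open set of systems and constant disturbances for which no input produces an equilibrium. Then every time-invariant rational controller without real poles, static or dynamic, makes the full closed loop input-to-state stable with respect to process disturbances only for a null set of parameters. This applies to the class of all systems of a given even degree with a constant input matrix and fewer inputs than states.

For constant input matrices and monomial libraries containing the linear terms, we determine exactly which libraries allow a polynomial feedback to input-to-state stabilize some open set of underactuated systems. For libraries of all monomials up to a given degree, we derive a homological necessary condition for static rational feedback. In every degree above one, it excludes open sets of systems that a feedback with one square root renders input-to-state stable. Finally, in the even-degree class with $m$ inputs and coefficient uncertainty $\varepsilon$, a polynomial feedback of degree $D$ can guarantee attraction on a ball of radius at most $\varepsilon^{-CD^{2m}}$. An explicit system attains this exponent up to a constant factor.

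## 1. Introduction

Input-to-state stability (ISS) [24] bounds the state of a system in terms of its initial condition and the size of a disturbance. It is a global property, so a design for ISS must cope with the nonlinearities at every scale.

Chen, Bisoffi and De Persis [7] showed how to carry out such a design for a polynomial system known only through noisy data. Their sum-of-squares (SOS) programs return a polynomial feedback and a polynomial ISS-Lyapunov function that are valid for all models consistent with the data. They point out that feasibility is only a sufficient condition and that it depends on the library of monomials chosen for the model. When such a program is infeasible, one may suspect the data, the degree bounds, the SOS relaxation or the system itself.

We show that the cause can be the decision to use a polynomial or rational controller. For such a controller, the parity of the number of nondegenerate closed-loop equilibria is the same for almost all parameter values, including those that the data rule out. Noisy data force the controller to work on an open set of parameters, and this fixes the parity throughout the model class. Distant models can therefore make the design impossible, even when a simple smooth feedback works for every consistent model.

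### Contribution

Throughout, rational controllers are time invariant and have no real poles.

Theorem 4.2 gives the obstruction for any polynomially parametrized class that contains an open set of disturbed systems without equilibria. It covers dynamic controllers of any order and involves no common Lyapunov function.

The other results concern monomial libraries containing the linear terms, and we describe them here for a constant input matrix. With $n$ states and $m$ inputs, Theorem 4.3 shows that the Newton polytope of the library must have at least $n-m$ vertices that are not squares. Otherwise the design problems of [7] have no solution in which either the feedback or the Lyapunov function is rational. This happens for the full quadratic library whenever $m<n$. Conversely, one such vertex suffices for some open set of underactuated plants (Theorem 4.7).

For libraries of all monomials up to degree $q$, Theorem 4.5 gives a plant-dependent obstruction to static rational feedback that also applies when $q$ is odd. For all $q\ge2$ and $1\le m<n$, it excludes a ball of plants that one square root suffices to render ISS (Theorem 4.8). For even $q$, Theorem 4.9 bounds the radius of attraction that a polynomial feedback can guarantee and shows that the bound has the right order.

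### Related work

Global data-driven designs with polynomial controllers are given in [4, 7, 12]. Huang, Camlibel, Carloni and van Waarde [16, 17] exhibit systems on which particular matrix-inequality parametrizations fail, and treat them with richer parametrizations and prior knowledge. Our obstructions do not depend on the parametrization.

Globally asymptotically stable polynomial systems can lack polynomial or rational Lyapunov functions [1, 2, 20]. Those results concern certificates for specially constructed vector fields. Ours concern the existence of the controller and hold throughout a model class.

The conditions of Brockett [6] and Coron [8], and their extensions [19, 22, 23], obstruct all smooth feedback laws, so they cannot exclude the plants in Theorem 4.8. The closest to ours are the condition for ultimate boundedness in [23] and Nikitin's condition on the equilibrium curve [22]. It is classical that a homogeneous polynomial vector field of even degree is not asymptotically stable [13]. That fact does not decide whether a feedback of higher degree can dominate the even terms.

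The modulo 2 degree of a real algebraic map is a standard tool [3]. The lower bound in Theorem 4.9 borrows geometrically spaced nodes from Newman [21] and the composition of approximants from [10].

### Structure

Section 2 collects background and Section 3 states the problems. Section 4 contains the results and their proofs. An example is worked out in Section 5, and Section 6 discusses consequences and limitations. Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

The Euclidean or Hermitian norm is $|\cdot|$, the 1-norm is $|\cdot|_1$, and the induced 2-norm is $\|\cdot\|$. "Null" and "almost every" refer to Lebesgue measure. A map is *rational* if its entries are quotients of real polynomials whose denominators have no real zeros. A zero of a vector field is *nondegenerate* if the Jacobian is invertible there. We regard $\mathbb R^n$ as the complement of the hyperplane at infinity in $\mathbb{RP}^n$. The letter $C$ denotes a positive constant that may change between occurrences.

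### 2.2. Auxiliary results

**Definition 2.1.** The system $\dot\chi=G(\chi,d)$ is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy $|\chi(t)|\le\beta(|\chi(0)|,t)+\gamma(\|d\|_\infty)$ for all $t\ge0$. The system $\dot\chi=G(\chi)$ is *ultimately bounded* if its solutions exist for all $t\ge 0$ and eventually remain in one fixed ball.

ISS implies ultimate boundedness for each constant $d$. Global asymptotic stability also implies ultimate boundedness.

If a continuous vector field $G$ has a bounded zero set, its *index* is its Brouwer degree on an open ball containing all the zeros. We say that $G$ *has odd index* if its zero set is bounded and this integer is odd. If the zeros are finite in number and nondegenerate, their number has the parity of the index.

**Fact 2.2** (see [18, 23]). *An ultimately bounded, locally Lipschitz vector field has odd index.*

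Indeed, its flow $\varphi_t$ has a compact set that attracts all bounded sets [14]. On a sphere enclosing that set, $(\varphi_t(\chi)-\chi)/t$ is a homotopy without zeros from $G$ to a field pointing inward.

**Fact 2.3** ([5, §§2.6, 2.8]). *A continuous semialgebraic function on a closed semialgebraic set is bounded by $C(1+|x|^2)^N$ for some $C$ and $N$. Semialgebraic maps do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for every nonempty semialgebraic set $S$.*

**Fact 2.4** (transversality [11]). *Let $M$ be a manifold and let $g:M\times\mathbb R^s\to\mathbb R^r$ be smooth, with $\partial g/\partial v$ onto at every zero $(x,v)$. Then $0$ is a regular value of $g(\cdot,v)$ for almost every $v$. In particular, if $\dim M<r$, then $g(\cdot,v)$ has no zero for almost every $v$.*

The last assertion extends to semialgebraic sets $M$, since these are finite unions of manifolds.

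**Fact 2.5** (resolution of singularities [15]). *Let $0$ be a regular value of a rational map $H:\mathbb R^n\to\mathbb R^{n-p}$, and let $X=H^{-1}(0)$ be nonempty. Then $X$ is an open subset of a compact smooth $p$-manifold $\tilde X$ without boundary, and its inclusion extends to a smooth map $\iota:\tilde X\to\mathbb{RP}^n$. The set $\iota(\tilde X\setminus X)$ is semialgebraic, lies at infinity and has dimension less than $p$.*

Here $\tilde X$ is the real locus of a resolution of the projective Zariski closure of $X$. The next lemma is a form of the modulo 2 degree in [3].

**Lemma 2.6.** *Let $G:\mathbb R^r\times\mathbb R^s\to\mathbb R^r$ be rational. The number of nondegenerate real zeros of $G(\cdot,v)$ is finite and has the same parity for almost every $v$.*

*Proof.* For $v\in\mathbb C^s$, count the complex zeros of $G(\cdot,v)$ at which the denominators and the Jacobian determinant are nonzero. By Bézout's inequality, this count is bounded independently of $v$. By Chevalley's theorem, its level sets are constructible. Hence it is constant outside a proper algebraic subset of $\mathbb C^s$, whose real points form a null set. For real $v$, the nonreal zeros counted come in conjugate pairs. ∎

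## 3. Problem formulation and motivation

Consider the model class
$$
\dot x=f(x,u,\theta)+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{3.1}
$$
where $f$ is polynomial in all its arguments, $\theta$ ranges over a Euclidean space and $d$ is a process disturbance. The main instance is that of [7],
$$
\dot x=AZ(x)+BW(x)u+d, \tag{3.2}
$$
with $\theta=[A\ B]$. Prior knowledge is expressed by removing known entries from $\theta$. For (3.2) we always make the next assumption.

**Assumption 1.** The library $Z$ consists of distinct nonconstant monomials and contains $x_1,\dots,x_n$. Moreover, $W(x)=\omega(x)\otimes I_m$ for a vector of monomials $\omega$.

A constant input matrix corresponds to $\omega=1$, that is, $W=I$. We call $Z$ *complete of degree $q$* if it consists of all monomials of degrees $1,\dots,q$. The distance between two plants is $\|[A\ B]-[A'\ B']\|$.

### 3.1. Models consistent with noisy data

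An unknown parameter $\theta_\star$ generates samples $u(t_i),x(t_i),\dot x(t_i)$, $i=0,\dots,T-1$, according to (3.1). For a noise bound $\delta>0$, the consistent parameters form the set
$$
\mathcal I=\{\theta:\ |\dot x(t_i)-f(x(t_i),u(t_i),\theta)|^2\le\delta\ \text{ for all } i\}.
$$

**Assumption 2.** The noise samples satisfy $|d(t_i)|^2<\delta$.

Then $\theta_\star$ is an interior point of $\mathcal I$, however large $T$ is and however small $\delta$ is.

For (3.2), $\mathcal I$ is convex. Suppose that the matrix with columns $(Z(x(t_i)),W(x(t_i))u(t_i))$ has full row rank and least singular value $\sigma_{\min}$. Then $\mathcal I$ has diameter at most $2\sqrt{T\delta}/\sigma_{\min}$. Accurate data thus place $\mathcal I$ in any prescribed ball around $\theta_\star$.

### 3.2. Motivation

For process disturbances, [7] asks for a feedback $k$, a function $V$ and $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$ such that
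$$
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad
\langle\nabla V,AZ+BWk+d\rangle\le-\alpha_3(|x|)+\alpha_4(|d|) \tag{3.3}
$$
for all $x$, $d$ and $[A\ B]\in\mathcal I$. There is an analogous problem for actuator disturbances. To obtain an SOS program, one takes $k$ and $V$ polynomial.

To find out what this restriction costs, we allow any *rational controller*
$$
\dot\xi=\eta(x,\xi),\qquad u=k(x,\xi),\qquad \xi\in\mathbb R^\nu, \tag{3.4}
$$
where $\eta$ and $k$ are rational. The controller is *static* if $\nu=0$. Closed-loop properties always refer to the full state $\chi=(x,\xi)$ and to all its initial values.

**Problem 3.1.** Determine when it is impossible for one rational controller to render all consistent models ISS.

**Problem 3.2.** When a global design is impossible, determine how large a region of attraction a polynomial feedback of given degree can guarantee.

## 4. Main results

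### 4.1. An obstruction coming from the model class

**Definition 4.1.** The class (3.1) is *deficient* if, for all $(\theta,d)$ in some nonempty open set, the equation $f(x,u,\theta)+d=0$ has no real solution $(x,u)$.

This property does not involve the data, and the parameters that witness it need not be near $\mathcal I$.

**Theorem 4.2.** *Let (3.1) be deficient, and fix a rational controller (3.4). For almost every pair $(\theta,d)$, the closed-loop vector field does not have odd index, and so is not ultimately bounded. Consequently, the closed loop is ISS with respect to $d$ only for a null set of $\theta$. Under Assumption 2, it is not ISS for all $\theta\in\mathcal I$.*

*Proof.* Write $G=(f(x,k(\chi),\theta)+d,\ \eta(\chi))$. The controller equations may be degenerate, so we first perturb them. For each integer $j\ge1$, Sard's theorem gives a regular value $b_j$ of $(1+|\chi|^2)^j\eta$ with $|b_j|<1/j$. Put
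$$
\eta_j=\eta-b_j(1+|\chi|^2)^{-j},\qquad X_j=\eta_j^{-1}(0),
$$
and let $G_j$ be $G$ with $\eta_j$ in place of $\eta$. Then $0$ is a regular value of $\eta_j$, so $X_j$ is empty or an $n$-dimensional manifold. If $\nu=0$, take $G_j=G$ and $X_j=\mathbb R^n$.

By deficiency, $G_j$ has no zero for $(\theta,d)$ in a nonempty open set. By Lemma 2.6, it therefore has an even number of nondegenerate zeros for almost every $(\theta,d)$. Fact 2.4, applied to $f+d$ on $X_j$, shows that for almost every $(\theta,d)$ it has no degenerate zero. Outside a countable union of null sets, every $G_j$ thus has finitely many zeros and even index.

Fix such a pair $(\theta,d)$, and suppose that all zeros of $G$ satisfy $|\chi|<R$. Fact 2.3 applied to $1/|G|$ gives
$$
|G(\chi)|\ge C^{-1}(1+|\chi|^2)^{-N}\qquad\text{for }|\chi|\ge R.
$$
For $j\ge\max\{C,N\}$ we have $|G_j-G|<|G|$ on this set. Hence $G$ has the same index as $G_j$, which is even. Fact 2.2 gives the first assertion.

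By Fubini's theorem, almost every $\theta$ then admits a constant $d$ for which ultimate boundedness fails. The last assertion follows because $\mathcal I$ has interior points. ∎

Two features of Theorem 4.2 are worth noting.

a) Solvability of $f(x,u,\theta)+d=0$ is a global form of Brockett's condition. A smooth controller needs it for the plants that it renders ISS. A rational controller that works on an open set needs it almost everywhere in the model class.

b) The disturbance that destroys ultimate boundedness can be taken arbitrarily small, even if deficiency is witnessed only by large disturbances.

### 4.2. A test on the function libraries

The *Newton polytope* of $Z$ is the convex hull of $0$ and the exponent vectors of its monomials. A vertex is *even* if it belongs to $2\mathbb Z^n$, so that its monomial is a square. Let $\kappa(Z)$ be the number of vertices that are not even. A complete library of degree $q$ has $\kappa(Z)=0$ for even $q$ and $\kappa(Z)=n$ for odd $q$.

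We call $\omega$ *even* if the convex hull of its exponents has only even vertices. Examples are $\omega=1$ and the list of all monomials from degree zero up to an even degree.

**Theorem 4.3.** *Consider (3.2) with $\omega$ even and*
$$
m+\kappa(Z)<n. \tag{4.1}
$$

*(a) Each rational controller achieves ISS with respect to $d$ only for a null set of $[A\ B]$.*

*(b) Each static rational feedback achieves ultimate boundedness with $d=0$ only for a null set of $[A\ B]$.*

*(c) Let $W=I$ and fix any $B$. Then (a) and (b) hold with null sets of $A$. Moreover, let $V$ be rational with $V(x)\to+\infty$ as $|x|\to\infty$. Only for a null set of $A$ does there exist a map $k$, of any regularity, with $\langle\nabla V,AZ+Bk\rangle<0$ for all large $|x|$.*

*Proof.* *Deficiency.* If an exponent $\beta$ is a convex combination of exponents $\alpha$, then $|x^\beta|\le\max_\alpha|x^\alpha|$. Let $P$ be the sum of the monomials at the even vertices of the Newton polytope of $Z$, including $1$. Let $\alpha_1,\dots,\alpha_\kappa$ be the other vertices, and let $Q$ be the sum of the vertex monomials of $\omega$. By (4.1), we can choose $A$, $B$ and $d$ so that
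$$
AZ+BWu+d=(P,\ x^{\alpha_1},\dots,x^{\alpha_\kappa},\ Qu,\ 0,\dots,0).
$$
The norm of this vector is at least $C^{-1}(1+|Z|+|Wu|)$. It therefore has no zero after any small change of $(A,B,d)$. The class is deficient, and (a) follows from Theorem 4.2.

If $W=I$ and $B$ is fixed, take an invertible $U$ such that the first $n-m$ rows of $UB$ vanish. Choose the first $n-m$ entries of $U(AZ+d)$ to be $(P,x^{\alpha_1},\dots,x^{\alpha_\kappa},0,\dots,0)$. The same argument shows that the class with $\theta=A$ is deficient.

*Zero disturbance.* Fix a static rational $k$ and any $B$, and put $\Phi=(Z,BWk)$. Let $\Sigma$ be the set of limit points of $\Phi/|\Phi|$ as $|x|\to\infty$. If $S$ is the image of $\mathbb R^n\setminus\{0\}$ under $x\mapsto(1/|x|,\Phi/|\Phi|)$, then $\{0\}\times\Sigma\subset\overline S\setminus S$. So $\Sigma$ is a compact semialgebraic set of dimension less than $n$.

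For $(v_1,v_2)\in\Sigma$, the equation $Av_1+v_2=0$ forces $v_1\ne0$, and then its derivative with respect to $A$ is onto. By Fact 2.4, it has no solution in $\Sigma$ for almost every $A$. Since $|\Phi|\ge|x|$, for these $A$ we have $|AZ+BWk|\to\infty$ as $|x|\to\infty$. The index of $AZ+BWk+d$ is then defined and independent of $d$.

By Theorem 4.2 and Fubini's theorem, for almost every plant this index is even for some $d$, and hence for $d=0$. This proves (b) and its version in (c).

*Lyapunov functions.* Suppose that the inequality in (c) holds for $|x|\ge R$. Then $B^\top\nabla V\neq0$ on the closed set where $|x|\ge R$ and $\langle\nabla V,AZ\rangle\ge0$. By Fact 2.3, $\langle\nabla V,AZ\rangle/|B^\top\nabla V|^2$ grows at most polynomially on that set. For some integer $j$, the rational feedback
$$
k_j=-j(1+|x|^2)^jB^\top\nabla V
$$
therefore gives $\dot V<0$ for $|x|\ge R$, and so achieves ultimate boundedness. Each $k_j$ can do this only for a null set of $A$, and there are countably many of them. ∎

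**Corollary 4.4.** *Let $W=I$, and let (4.1) and Assumption 2 hold. Then neither (3.3) nor its counterpart for actuator disturbances has a solution in which $k$ or $V$ is rational. In particular, this holds for every complete library of even degree when $m<n$.*

*Proof.* Set the disturbance to zero and apply Theorem 4.3(c) with $B=B_\star$ and $A$ near $A_\star$. ∎

The design theorems in [7, §4] certify an ellipsoid of plants with nonempty interior. Under the hypotheses of Theorem 4.3, their conditions therefore cannot be met for any data or any choice of degrees.

### 4.3. An obstruction in every degree

Theorem 4.3 says nothing about complete libraries of odd degree. There is a finer obstruction, which depends on the plant.

Let $Z$ be complete of degree $q$, $W=I$, $1\le m<n$ and $p=n-m$. If $B$ has rank $m$, choose an invertible $U$ with
$$
UB=\begin{bmatrix}0\\ I_m\end{bmatrix},\qquad\text{and write}\qquad UA=\begin{bmatrix}A_1\\ A_2\end{bmatrix}.
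$$
A state can be made an equilibrium exactly when $A_1Z(x)=0$. Homogenize these $p$ equations to degree $q$, and let $\mathcal E\subset\mathbb{RP}^n$ be their zero set.

We call the plant *regular* if $B$ has rank $m$ and the homogenized equations have independent differentials along $\mathcal E$. Then $\mathcal E$ is a compact $m$-manifold containing the origin. A connected component of $\mathcal E$ is *odd* if a generic projective subspace of dimension $p$ meets it in an odd number of points. Consider the following condition.

**(O)** *The component of $\mathcal E$ through the origin is odd, and no other component is odd.*

**Theorem 4.5.** *In this setting, fix a static rational feedback $k$ and a matrix $B$ of rank $m$, and let $d=0$. For almost every $A$ the plant is regular, and if the origin is the only closed-loop equilibrium, then (O) holds.*

*Consequently, under Assumption 2, if $\mathcal I$ contains a regular plant that violates (O), then no static rational feedback globally asymptotically stabilizes the origin for all plants in $\mathcal I$.*

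*Proof.* Away from the origin, the homogenized monomials of $Z$ have no common zero in $\mathbb{RP}^n$. At the origin, the differential of $A_1Z$ is the linear part of $A_1$, which can be chosen freely. By Fact 2.4, applied in affine charts, the plant is regular for almost every $A$.

We may assume $k(0)=0$, since otherwise the origin is not an equilibrium. By the same reasoning, $0$ is a regular value of $H=A_2Z+k$ for almost every $A_2$. Fix such an $A_2$, let $X=H^{-1}(0)$, and take $\iota:\tilde X\to\mathbb{RP}^n$ from Fact 2.5. For almost every $A_1$, two further properties hold:

- $\mathcal E$ misses $\iota(\tilde X\setminus X)$, by Fact 2.4, since that set has dimension less than $p$;
- the Jacobian of $(A_1Z,H)$ at the origin is invertible.

The closed-loop equilibria are the points of $X\cap\mathcal E$. If the origin is the only one, then $\iota$ meets $\mathcal E$ exactly once, and transversally. Its modulo 2 intersection number is thus $1$ with the component through the origin and $0$ with every other component.

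In particular, $\iota_*[\tilde X]$ is nonzero in $H_p(\mathbb{RP}^n;\mathbb Z_2)\cong\mathbb Z_2$. It is therefore the class of a projective subspace of dimension $p$. Intersection numbers depend only on homology classes, so (O) follows. Fubini's theorem gives the first assertion.

A small change of a regular plant preserves regularity and moves $\mathcal E$ by an isotopy. Hence the regular plants violating (O) form an open set. If this set meets the convex set $\mathcal I$, which has interior points, then it meets the interior of $\mathcal I$. The second assertion now follows from the first. ∎

By Bézout's theorem, the number of odd components has the parity of $q^p$ for a generic plant, and hence for every regular plant. So (O) always fails when $q$ is even. Theorem 4.8 below shows that it also fails on an open set for each odd $q\ge3$.

### 4.4. Converse results

Our constructions share a high-gain argument of sliding-mode type. We state it with an explicit margin, which Section 4.5 needs. Let $W=I$ and $x=(y,z)\in\mathbb R^p\times\mathbb R^m$, and consider the nominal plant
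$$
\dot y=F(x)=A_1Z(x),\qquad \dot z=u. \tag{4.2}
$$

**Lemma 4.6.** *Let $h:\mathbb R^p\to\mathbb R^m$ be continuously differentiable with $h(0)=0$. Let $R\in(0,\infty]$, $c\in(0,1]$ and $L\ge\sqrt m$ be such that, for $|y|\le R$,*
$$
\sum_j|\nabla h_j(y)|\le L,\qquad \langle y,F(y,h(y))\rangle\le-c\,|y|\,|Z(y,h(y))|. \tag{4.3}
$$
*Put $a=\max\{1,\|A_1\|\}$, $\mu=c/(4aL)$, $e=z-h(y)$, $e_0=0$ and*
$$
V=|y|+\mu|e|_1,\qquad \Omega=\{x: V(x)\le R\}.
$$
*Let $P_1,\dots,P_m$ be smooth functions that satisfy, on $\Omega$,*
$$
|P_j-\pi_je_j|\le b|e_{j-1}|,\qquad \pi_j\ge\pi_0, \tag{4.4}
$$
*for some functions $\pi_j$ and constants $b\ge0$, $\pi_0>0$. Take $N=0$ if $R<\infty$, and an integer $N\ge(\deg Z-1)/2$ otherwise.*

*Then there are gains $K_j>0$ such that the feedback $k_j=-K_j(1+|x|^2)^NP_j$ has the following effect on every plant within distance $\mu/6$ of (4.2). If $R=\infty$, the closed loop is ISS with respect to $d$. If $R<\infty$ and $d=0$, the origin is asymptotically stable and attracts the ball of radius $R/2$.*

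*Proof.* Let $\bar x=(y,h(y))$. On $\Omega$ we have $|Z(x)-Z(\bar x)|\le C_0(1+|x|^2)^N|e|$ for some $C_0$. Choose gains with $bK_j\le\pi_0K_{j-1}/3$ for $j\ge2$, and put
$$
S=(1+|x|^2)^N\sum_jK_j\pi_j|e_j|.
$$
By (4.4), $|k|\le\frac43S$. The closed-loop velocity is $(F(x),0)+(0,k)+\varrho$, where
$$
|\varrho|\le\tfrac\mu6\big(|Z|+\tfrac43S\big)+|d|.
$$
The one-sided directional derivative of $V$ is subadditive, so we can bound the three contributions separately.

- Along $(F(x),0)$, the rate of $|y|$ is at most $-c|Z(\bar x)|+a|Z(x)-Z(\bar x)|$. This also holds at $y=0$, where $\bar x=0$. The rate of $\mu|e|_1$ is at most $\mu La|Z|=\frac c4|Z|$.
- Along $(0,k)$, the rate of $V$ is at most $-\frac23\mu S$, by (4.4).
- Along $\varrho$, it is at most $(1+2\mu L)|\varrho|\le\frac32|\varrho|$.

Adding these bounds and using $\mu\le c/4$ gives
$$
\dot V\le-\tfrac c2|Z|+2aC_0(1+|x|^2)^N|e|-\tfrac\mu3S+\tfrac32|d|.
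$$
After multiplying all gains by a large common factor, we obtain $\dot V\le-\frac c2|Z|+\frac32|d|$ on $\Omega$. Both conclusions follow, because $|Z|\ge|x|$ and $C^{-1}|x|\le V\le\frac32|x|$ for $|y|\le R$. ∎

An actuator disturbance $w$ enters as $d=Bw$, so the ISS conclusions below cover it as well. The first application characterizes the libraries for which underactuation is possible at all.

**Theorem 4.7.** *Let $W=I$ and $n\ge2$. The following are equivalent.*

*(i) The Newton polytope of $Z$ has a vertex that is not even.*

*(ii) For some $m<n$, one polynomial feedback renders a ball of plants ISS with respect to $d$.*

*(iii) For some $m<n$, one rational controller renders a non-null set of plants ISS with respect to $d$.*

*For the library $\{x_i^j:1\le i\le n,\ 1\le j\le q_i\}$, the least number of inputs with which either property can be achieved is exactly $n-\kappa(Z)$, the number of even $q_i$.*

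*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4.3.

Assume (i), and let $\alpha$ be a vertex that is not even. Consider the vectors $v$ with $\langle v,\alpha\rangle>0$ and $\langle v,\alpha\rangle>\langle v,\beta\rangle$ for all other exponents $\beta$ of $Z$. They form a nonempty open cone. After relabeling the states, those with $v_1>v_i$ for all $i\ge2$ still form a nonempty open cone, on which $v_1>0$. This cone contains integer points of every residue class modulo 2. Two nonzero linear forms over $\mathbb Z_2$ can take the value $1$ simultaneously. We can therefore choose an integer $v$ in the cone with both $v_1$ and $\langle v,\alpha\rangle$ odd.

Take $m=n-1$, $y=x_1$ and $z_j=x_{j+1}$. Write $v_{j+1}=s_j-2t_j$ with integers $s_j\ge1$ and $t_j\ge0$, and put
$$
P_j=z_j+(1+y^2)^{t_j}z_j^{v_1}-y^{s_j}.
$$
Since $\partial P_j/\partial z_j\ge1$, the equation $P_j=0$ defines a smooth semialgebraic function $z_j=h_j(y)$ with $h_j(0)=0$. Condition (4.4) holds with $b=0$ and $\pi_0=1$.

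For $y\ne0$, the sign of $h_j(y)$ is $(\operatorname{sgn}y)^{v_{j+1}}$. Because $v_{j+1}/v_1<1\le s_j$, we have $|h_j(y)|\sim|y|^{v_{j+1}/v_1}$ as $|y|\to\infty$. The semialgebraic function $h_j'$ has limits at $\pm\infty$, and these vanish since $h_j$ grows sublinearly. Thus $h_j'$ is bounded.

On the curve $\bar x=(y,h(y))$, the monomial $\bar x^\alpha$ has the sign of $y$, and it dominates all other monomials of $Z$ at infinity. Hence $|Z(\bar x)|\le C(|y|+|\bar x^\alpha|)$ for all $y$. So $F=-x_1-x^\alpha$ satisfies (4.3) with $R=\infty$, and Lemma 4.6 gives (ii).

For the last library, Theorem 4.3 gives the lower bound. To attain it, take $\dot x_i=-x_i-x_i^{q_i}$ when $q_i$ is odd. When $q_i$ is even, take $\dot x_i=u_i$ with $u_i=-x_i-x_i^{q_i+1}$. The function $|x|_1$ then decreases at rate at least $C^{-1}(|Z|+|u|)$. This persists under small changes of $[A\ B]$ and gives ISS. ∎

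The next result shows that the obstructions are due to rationality of the controller.

**Theorem 4.8.** *Let $Z$ be complete of degree $q\ge2$, $W=I$ and $1\le m<n$. There is a ball of plants with the following two properties.*

*(a) One feedback, polynomial in $x$ and $\sigma=\sqrt{1+|y|^2}$, renders all of them ISS with respect to $d$.*

*(b) Each static rational feedback globally asymptotically stabilizes the origin for only a null subset of them.*

*Proof.* We use plants of the form (4.2). Every Lipschitz $h$ with $h(0)=0$ satisfies $|Z(y,h(y))|\le C|y|\sigma^{q-1}$. So (a) follows from Lemma 4.6 with $P_j=e_j$ once we show that
$$
\langle y,F(y,h(y))\rangle\le-C^{-1}|y|^2\sigma^{q-1}. \tag{4.5}
$$

For even $q$, take
$$
\dot y=-(1+z_m^{q-1})\,y,\qquad\dot z=u, \tag{4.6}
$$
and $h=(0,\dots,0,\sigma-1)$. Then (4.5) holds because $1+(\sigma-1)^{q-1}\ge2^{2-q}\sigma^{q-1}$. Theorem 4.3 gives (b).

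For odd $q$, put $\bar z=1+z_m$ and $\psi=\bar z^2-1-|y|^2-\sum_{j<m}z_j^2$, and take
$$
F_1=(1+|x|^2)^{(q-3)/2}\,\bar z\,\psi,\qquad F_i=-(1+|x|^2)^{(q-1)/2}y_i\quad(2\le i\le p).
$$
Let $h=(0,\dots,0,\sigma-1-y_1/2)$. On its graph, $\bar z=\sigma-y_1/2\ge\sigma/2$, and so
$$
y_1\bar z\psi=-\tfrac12y_1^2\,\bar z(\bar z+\sigma)\le-\tfrac38y_1^2\sigma^2.
$$
This proves (4.5).

The set $\mathcal E$ lies in the projective subspace $y_2=\dots=y_p=0$. There it is the disjoint union of the hyperplane $\bar z=0$ and the nondegenerate quadric $\psi=0$, so the plant is regular. The origin lies on the quadric. The quadric misses a hyperplane, so it lies in an affine chart and is not odd. Thus (O) fails for this plant and for all nearby ones, and Theorem 4.5 gives (b). ∎

### 4.5. The region that a polynomial feedback can guarantee

We turn to Problem 3.2, with $d=0$. Fix a plant $[A_\star\ B_\star]$. Let $R_D(\varepsilon)$ be the supremum of the radii $R$ with the following property: one polynomial feedback of degree at most $D$ makes the origin asymptotically stable, with $\{|x|\le R\}$ in its region of attraction, for all plants within distance $\varepsilon$ of $[A_\star\ B_\star]$. Set $R_D(\varepsilon)=0$ if there is no such radius.

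**Theorem 4.9.** *Let $Z$ be complete of even degree $q$, $W=I$ and $1\le m<n$.*

*(a) For every plant there is a constant $C$, depending only on $n$, $q$ and $\|A_\star\|$, such that*
$$
R_D(\varepsilon)\le\varepsilon^{-CD^{2m}}\qquad\text{for all }D\ge1,\ 0<\varepsilon\le\tfrac12.
$$

*(b) For the plant (4.6) there are $c_0,\varepsilon_0>0$, depending only on $n$ and $q$, such that*
$$
R_D(\varepsilon)\ge\varepsilon^{-c_0D^{2m}}\qquad\text{for all }D\ge3,\ 0<\varepsilon\le\varepsilon_0.
$$

*Proof of (a).* Let $k$ achieve the radius $R$. We count complex equilibria in discs of growing size. The count is odd until a second real equilibrium is reached, and we show that it cannot remain odd over too many scales.

*Step 1: a curve.* Take an orthogonal $U$ such that the first $n-m$ rows of $UB_\star$ vanish. Choose $A$ within $\varepsilon/2$ of $A_\star$ so that $G=U(AZ+B_\star k)$ has a nondegenerate zero at the origin.

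The complex solution set of $G_2=\dots=G_n=0$ has exactly one irreducible component $\Gamma$ through the origin. It is a curve, smooth at the origin and invariant under conjugation. By Bézout's inequality [9], the degrees of the components sum to at most the product of the degrees of the equations. Hence
$$
\Delta:=\deg\Gamma\le q^{n-1}D^m.
$$

Let $a$ be uniformly distributed in the ball of radius $\varepsilon/2$ around the first row of $UA$, and put $F=a^\top Z$. Replacing $G_1$ by $F$ gives a plant within distance $\varepsilon$ of $[A_\star\ B_\star]$. Every real zero $x\neq0$ of $F$ on $\Gamma$ is an equilibrium of its closed loop, so $|x|>R$. Almost surely, the origin is a simple zero of $F$ on $\Gamma$.

Let $\ell$ and $\ell'$ be real linear forms, uniformly distributed in the unit ball, with $a,\ell,\ell'$ independent. Almost surely, $\ell'$ does not vanish identically on $\Gamma$, and $\ell$ is nonzero at the finitely many points of $\Gamma$ at infinity. Then $\ell$ is a finite map of degree $\Delta$ from the normalization of $\Gamma$ to $\mathbb C$.

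For a polynomial $P$, put $N_P(t)=\prod_{\ell(x)=t}P(x)$, where the product is taken over the normalization with multiplicities. This is a polynomial in $t$ of degree at most $\Delta\deg P$. Its zeros are the values of $\ell$ at the zeros of $P$, with multiplicities. Define
$$
J(s)=\frac1{2\pi}\int_0^{2\pi}\Big(\log|N_F(e^{s+i\vartheta})|-q\log|N_{\ell'}(e^{s+i\vartheta})|\Big)\,d\vartheta .
$$

*Step 2: $J$ is small on average.* For every complex vector $v\ne0$, we have $|a^\top v|\le C|v|$ and
$$
\mathbb P\big(|a^\top v|\le\tau|v|\big)\le C\tau/\varepsilon .
$$
The second bound follows by considering the larger of the real and imaginary parts of $v$. Therefore $\mathbb E\big|\log(|a^\top v|/|v|)\big|\le C\log(1/\varepsilon)$. In the same way, $\mathbb E\big|\log(|\ell'(x)|/|x|)\big|\le C$.

If $|t|\ge1$, each point with $\ell(x)=t$ has $|x|\ge1$, and so $\big|\log|Z(x)|-q\log|x|\big|\le C$. Conditioning on $\ell$ and summing over the $\Delta$ points of each fiber gives
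$$
\mathbb E|J(s)|\le C\Delta\log(1/\varepsilon)\qquad\text{for }s\ge0. \tag{4.7}
$$

*Step 3: $J$ has odd slope.* The function $F$ has at most $q\Delta$ zeros on $\Gamma$, and they are independent of $\ell$. By a union bound, with probability at least $1/2$ all its nonzero real zeros satisfy $|\ell(x)|\ge e^S$, where $e^S=R/(C\Delta)$.

Suppose that $S>0$ and that this event occurs. For $0<s<S$, the zeros of $F$ with $|\ell|<e^s$ are the origin and pairs of nonreal conjugate points. Hence $N_F$ has an odd number of zeros in $|t|<e^s$. By Jensen's formula, the slope of $J$ is this number minus $q$ times the corresponding number for $N_{\ell'}$. Since $q$ is even, the slope is an odd integer.

On $[0,S]$, the function $J$ has at most $(q+2)\Delta$ affine pieces. A piece of length $s_i$ contributes at least $s_i^2/4$ to $\int|J|$. By the Cauchy–Schwarz inequality,
$$
\int_0^S|J(s)|\,ds\ge\frac{S^2}{4(q+2)\Delta}.
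$$
Taking expectations and using (4.7) gives $S\le C\Delta^2\log(1/\varepsilon)$. This is also true if $S\le0$. Since $\log R=S+\log(C\Delta)$, assertion (a) follows. ∎

*Proof of (b).* We approximate $\sigma=\sqrt{1+|y|^2}$ by an algebraic function defined through $m$ equations, one for each input. Each equation divides the logarithmic error by a factor of order $D^2$. Here $C$ depends only on $n$ and $q$.

*Step 1: one stage.* Let $l$ be the largest odd integer not exceeding $D/3$, so that $l\ge D/9$. For $M>0$, put $b_i=e^{-M+iM/l}$ and
$$
r_M(\rho)=e^{-M/2}\prod_{i=1}^l\frac{1+\rho/b_{2i-1}}{1+\rho/b_{2i}}.
$$
Then
$$
0\le\frac{d\log r_M}{d\log\rho}\le1,\qquad\text{and}\qquad
|\log\rho-2\log r_M(\rho)|\le\frac Ml+2l\quad\text{if }|\log\rho|\le M. \tag{4.8}
$$
Indeed, the derivative is the alternating sum of the decreasing numbers $\rho/(\rho+b_i)$. For the second bound, replace each factor $1+\rho/b_i$ by $\max\{1,\rho/b_i\}$. This changes $\log r_M$ by at most $l\log2$. The result is piecewise affine in $\log\rho$, with slopes alternating between $0$ and $1$ on intervals of length $M/l$. It equals $\frac12\log\rho$ at each $\rho=b_{2i}$, so it differs from $\frac12\log\rho$ by at most $M/(2l)$.

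*Step 2: composition.* Let $\lambda\ge16$, $M_0=2l^{2m}\log\lambda$ and $M_j=M_{j-1}/l^2+2$. With $t=1+|y|^2$, define positive functions of $y$ by
$$
g_0=1,\qquad g_j^{\,l}=g_{j-1}\,t^{(l-1)/2}\,r_{M_{j-1}}(t/g_{j-1}^2),\qquad j=1,\dots,m. \tag{4.9}
$$
The ratios $\rho_j=t/g_j^2$ satisfy $\rho_j^{\,l}=\rho_{j-1}/r_{M_{j-1}}(\rho_{j-1})^2$.

Let $R=\frac12\lambda^{l^{2m}}$ and $|y|\le R$. Then $|\log\rho_0|\le M_0$, and (4.8) gives $|\log\rho_j|\le M_j$ by induction. Also, $M_m\le2\log\Lambda$ for $\Lambda=e^m\lambda$. The first part of (4.8) gives $|d\log\rho_m/d\log t|\le1$. Therefore
$$
\sigma/\Lambda\le g_m\le\Lambda\sigma,\qquad 0\le\frac{d\log g_m}{d\log t}\le1.
$$

Put $h_j=s_j(g_j-g_j(0))$, where $g_j(0)$ is the value at $y=0$. Take $s_m=1$, and take the other $s_j>0$ so small that $|\nabla h_j|\le1$ for $|y|\le R$. On this ball,
$$
h_m\ge0,\qquad|\nabla h_m|\le2\Lambda,\qquad 1+h_m\ge g_m/\Lambda\ge\sigma/\Lambda^2.
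$$
Moreover, $|Z(y,h(y))|\le C\Lambda^q|y|\sigma^{q-1}$. Hence (4.6) satisfies (4.3) with $L=m+2\Lambda$ and $c=\Lambda^{-3q}/C$. The margin $\mu/6$ in Lemma 4.6 is thus at least $\lambda^{-3q-1}/C_1$, where $C_1$ depends only on $n$ and $q$.

*Step 3: the feedback.* Let $\gamma_0=1$ and $\gamma_j=g_j(0)+z_j/s_j$, so that $\gamma_j-g_j(y)=e_j/s_j$. Using the nodes $b_i$ that belong to $M_{j-1}$, define
$$
P_j=\gamma_j^{\,l}\prod_{i=1}^l\Big(\gamma_{j-1}^2+\frac t{b_{2i}}\Big)-e^{-M_{j-1}/2}\,\gamma_{j-1}\,t^{(l-1)/2}\prod_{i=1}^l\Big(\gamma_{j-1}^2+\frac t{b_{2i-1}}\Big).
$$
This is a polynomial in $x$ of degree at most $3l\le D$.

On the compact set $\Omega$, replacing $\gamma_{j-1}$ by $g_{j-1}(y)$ changes $P_j$ by at most a constant times $|e_{j-1}|$. By (4.9), the result is a positive continuous multiple of $\gamma_j^{\,l}-g_j^{\,l}$. Since $l$ is odd and $g_j>0$, this is a positive continuous multiple of $e_j$. So (4.4) holds.

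For small $\varepsilon$, choose $\lambda=(C_1\varepsilon)^{-1/(3q+1)}\ge16$. Lemma 4.6 with $N=0$ gives
$$
R_D(\varepsilon)\ge\tfrac14\lambda^{l^{2m}}\ge\lambda^{l^{2m}/2},
$$
which proves (b). ∎

Part (a) applies whenever $\mathcal I$ contains a ball of radius $\varepsilon$. Part (b) applies whenever $\mathcal I$ lies within distance $\varepsilon$ of (4.6).

## 5. Illustration

Consider the planar system with a single unknown coefficient,
$$
\dot y=z^2+2z-\theta y^2+d_1,\qquad\dot z=u+d_2,\qquad\theta_\star=1. \tag{5.1}
$$
Its linearization at the origin is a double integrator.

*Exact model.* Let $\theta=1$, $e=y+z$ and $F=z^2+2z-y^2$. Then $F=-2y+e(e-2y+2)$. The feedback $u=-F-y(e-2y+2)-e$ and the function $V=\frac12(y^2+e^2)$ give
$$
\dot V=-2y^2-e^2+yd_1+e(d_1+d_2).
$$
A quadratic feedback thus achieves ISS, with a quadratic ISS-Lyapunov function.

*Noisy data and a rational controller.* For $\theta<0$ and $d_1>1$, the right-hand side of the first equation is positive everywhere. So the class (5.1) is deficient. By Theorem 4.2, no rational controller of any degree or order achieves ISS for all $\theta$ in an interval around $1$, however short. This holds even though accurate data exclude all negative $\theta$.

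*Noisy data and a square root.* On the curve $z=\sqrt{1+y^2}-1-y/2$ we have $yF\le-\frac34y^2\sqrt{1+y^2}$. By Lemma 4.6, for large $K$ the feedback
$$
u=-K(1+y^2+z^2)\Big(z+1+\frac y2-\sqrt{1+y^2}\Big)
$$
achieves ISS for all $\theta$ near $1$. It also tolerates small errors in all linear and quadratic coefficients and in the input matrix.

## 6. Discussion

### 6.1. Designs that do not cover the whole consistent set

One might hope to avoid Theorem 4.2 by asking only that the controller work for the true plant with high probability. This does not help.

Let the class be deficient, let the sample points $(x(t_i),u(t_i))$ be prescribed, and let the noise samples have a joint density. Take any Borel rule that maps the measured derivatives to the coefficients of a rational controller. Consider the pairs of data and $\theta$ for which the closed loop has odd index for a non-null set of $d$. They form a Borel set that contains all pairs giving ISS. By Theorem 4.2, its section over each data set is null. By Fubini's theorem, for almost every true parameter the rule achieves ISS with probability zero.

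### 6.2. Scope of the results

a) The obstructions do not cover time-varying or discontinuous controllers, or dynamic controllers whose initial state is restricted. Nor do they address convergence from almost all initial states.

b) For dynamic controllers, we exclude ISS with respect to process disturbances in deficient classes. We have not excluded global asymptotic stabilization with $d=0$, and Theorem 4.5 concerns static feedback only.

c) We prove only the necessity of (O). Theorem 4.7 characterizes libraries, not individual plants.

d) Prior knowledge can remove deficiency. For instance, a strict-feedback class with known nonzero constant gains and unknown drift coefficients is not deficient.

e) Theorem 4.9(b) places no bound on the controller coefficients. It shows what the degree permits, and its feedback is not meant as a numerical design.

## 7. Conclusion

A rational controller designed from noisy data must respect a parity constraint that extends over the whole model class. For underactuated systems with a constant input matrix and a complete library of even degree, this rules out input-to-state stabilization with respect to process disturbances on any open set of plants. It also limits the guaranteed radius of attraction of a polynomial feedback to $\varepsilon^{-CD^{2m}}$. In odd degree, a homological obstruction remains for static rational feedback.

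The examples suggest enlarging SOS designs with square roots of positive polynomials. It remains open which smoothly stabilizable sets of plants can be reached with one such root, and whether dynamic rational controllers can always overcome a failure of (O) for such sets in odd degree.
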